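# Bypass the Quadratic Barrier: Training All Layers of a Deep Network in Time Sublinear in Its Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation on a deep network of width $m$ reads every weight, so each iteration costs $\Omega(m^2)$ time. Data structures that avoid reading all the weights are known for two-layer networks [Alman, Liang, Song, Zhang and Zhuo, NeurIPS 2023] and for the last layer of a deep network. They require the trained layer to have fixed inputs, which fails as soon as two hidden layers are trained together.

We give two algorithms that train all hidden layers and follow the usual iterates up to rounding error. For over-parameterized ReLU networks of any constant depth, polynomial preprocessing reduces the cost per iteration to $\widetilde O(m)$, times a factor independent of $m$. This is the square root of the number of weights. For smooth activations, we carry out stochastic gradient descent in $m^{2-\Omega(1)}$ amortized time per step whenever the updates are polynomially small and the signals stay bounded. This second algorithm needs no preprocessing, sparsity, over-parameterization or random initialization, and it applies in the feature learning regime. Its cost reaches $m^{\omega-1+o(1)}\le m^{1.25+o(1)}$ per step, and a smaller exponent would give faster matrix multiplication.

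## 1 Introduction

The cost of training a neural network is the number of iterations times the cost of one iteration. With backpropagation, the second factor is at least the number of weights.

For two-layer networks this can be avoided. Song, Yang and Zhang [SYZ21] used a shifted ReLU, under which few neurons fire, and found those neurons by geometric search. Alman, Liang, Song, Zhang and Zhuo [ALSZZ23] removed the exponential preprocessing of that method. For $n$ data points in $\mathbb R^d$, they store all weight-data inner products in trees and spend $\widetilde O(m^{4/5}n^2d)$ time per iteration. They asked for extensions to multi-layer networks and to other activations.

Depth creates a new obstacle. Each hidden layer has a dense $m\times m$ matrix, and the vector it multiplies changes in every iteration, in a way that depends on the earlier products. There is no fixed list of inner products to store. Song, Zhang and Zhang [SZZ24] obtain subquadratic time for deep networks, but they freeze all layers except the last. The central question has therefore remained:

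> *Can gradient descent on all layers of a deep network be carried out in $m^{2-\Omega(1)}$ time per iteration?*

### 1.1 Our Result: Upper Bounds

We answer this question positively in two settings. Throughout, the depth is a constant, and $\omega\le 9/4$ [OAI26] is the matrix multiplication exponent.

The first setting is the deep version of the model in [ALSZZ23], with the ordinary unshifted ReLU. Let $S$ be the sum, over the whole run, of the learning rate times the size of the residual. When the loss decays geometrically, as in over-parameterized convergence theory [DZPS19, ALS19], $S$ is bounded independently of the width and of the number of iterations.

**Theorem 1.1** (Deep ReLU networks, informal version of Theorem 4.2). *Consider a ReLU or leaky ReLU network with Gaussian initial weights, and fix any inverse-polynomial accuracy. After $n^{O(1)}m^{\omega+o(1)}$ preprocessing time, each iteration of gradient descent on all hidden layers takes time*
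$$\widetilde O\big(n^{O(1)}S^2\,m\big).$$
*The labels, minibatches and learning rates may be chosen online. For arbitrary initial weights whose norms are bounded and whose pre-activations do not cluster at zero, the time is $\widetilde O(n^{O(1)}S^{4/3}m^{4/3})$.*

Since the run is chosen online, it cannot be computed during preprocessing. The exponent of $n$ depends on the depth and the accuracy, so the theorem is meant for $m\gg n$.

The second setting places no such restriction on $n$. Let $\omega(\beta)$ be the exponent for multiplying an $m\times m$ matrix by an $m\times m^\beta$ matrix.

**Theorem 1.2** (Smooth networks, informal version of Theorem 4.5 and Corollary 4.6). *Let the activation have a bounded Lipschitz derivative. Suppose that stochastic gradient descent (SGD) with batch size one uses a stable learning rate, with updates on the scale $m^{-\beta}$ or smaller, where $0<\beta\le1$. Suppose also that the spectral norms, the losses and the normalized entries of the backward signals stay bounded. Then $T=\Omega(m^\beta)$ steps can be carried out to accuracy $\epsilon$, without preprocessing, in amortized time*
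$$m^{\omega(\beta)-\beta+o(1)}\log(1/\epsilon)\ \le\ m^{2-3\beta/4+o(1)}\log(1/\epsilon)$$
*per step.*

This covers tanh, softplus, ELU, GELU and SiLU. The formal theorem also allows residual connections, normalization and softmax. The weights may be pre-trained, and their total movement need not be small. The table shows the dependence on $m$.

| Setting | Trained layers | Time per iteration |
|---|---|---|
| Backpropagation | all | $m^2$ |
| [SZZ24] | last only | $m^{2-\Omega(1)}$; $m$ or less in variants |
| ReLU, Gaussian weights (Theorem 1.1) | all | $\widetilde O(m)$ |
| ReLU, general weights (Theorem 1.1) | all | $\widetilde O(m^{4/3})$ |
| Smooth, scaling of [ALSZZ23], constant learning rate (Theorem 1.2) | all | $m^{1.55}$ |
| Smooth, feature learning scaling, learning rate $1/m$ (Theorem 1.2) | all | $m^{1.25+o(1)}$ |

The algorithms rest on three ideas.

**Word tables.** Fix the ReLU gates and expand the run as a power series in the learning rate. A constant number of terms suffices. Each term is a combination of short products of the *initial* matrices, applied to vectors that are either fixed or supported on neurons whose gates have flipped. We tabulate these products. Backpropagation then takes time quadratic in the number of flipped neurons.

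**Finding the flips.** We show that only $\widetilde O(\sqrt m)$ neurons ever flip, however the run is steered. A tree of sketches finds them without computing a full activation vector.

**Sweeps.** For smooth networks, we guess a long stretch of the trajectory and compute all its gradients in one batch. We then correct the guess by a recursion on the predictions alone. Each sweep reduces the error by a constant factor, even when the learning rate is too large for the steps to be merged into a minibatch.

### 1.2 Our Result: A Lower Bound

Theorem 1.2 uses fast matrix multiplication, and this is necessary.

**Theorem 1.3** (Lower bound, informal version of Theorem 5.1). *An algorithm for the setting of Theorem 1.2 with amortized time $m^c$ per step, where $c\ge1$, multiplies two $m\times m$ sign matrices in time $O(m^{c+1})$.*

Thus, for $\beta=1$, our exponent $\omega-1$ cannot be improved without improving matrix multiplication.

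### 1.3 Related Work

**Acceleration via data structures.** For two-layer networks, [BPSW21] gives a second-order method with nearly linear cost per iteration, and [DHSWZ22] makes it sublinear. To our knowledge, no earlier algorithm follows gradient descent on all layers of a given dense deep network in truly subquadratic time per iteration.

If Gaussian weights may be sampled lazily instead of being given, Lu's method [Lu21] performs $N$ products in time $O(mN^2)$. This helps only while $N\ll m$. Our search tree is the dyadic heavy hitter technique [CM05]. Heavy hitters play a similar role in interior point methods [BLSS20].

**Wide networks.** Expansions around the initialization appear in the neural tangent hierarchy [HY20], which assumes smooth activations. The analysis of [ALS19] gives about $m^{2/3}$ flips per layer, and our bound for general weights uses the same idea. The link between curvature and the largest backward signal is due to [LZB20]. The output scale $\alpha$ below follows [COB19].

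**Parallel-in-time methods.** Fixed-point iteration on trajectories has been used to parallelize sampling [SBESA23], optimization [ZSME24] and recurrent models [LZSK24]. Those works spend extra arithmetic to reduce latency, whereas we reduce the arithmetic. Accumulated rank-one updates are written as masked products in [ICS22, YWZSK24]. Our contraction proof adapts the energy inequality for the least mean squares filter [HSK96].

**Roadmap.** Section 2 defines the model. Section 3 presents the word table data structure. Section 4 gives the running times of both algorithms. Section 5 proves the lower bound, and Section 6 lists open questions. The remaining proofs are in the appendix.

## 2 Preliminaries

**Basic Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A tuple of weight matrices is normed as one long vector. We count arithmetic operations on reals. Evaluating an activation, a loss or one of their derivatives has unit cost.

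Constants may depend on the depth, the activation, the bound on spectral norms and any exponents declared fixed. The width $m$ is sufficiently large. For a run of $T$ iterations, $\widetilde O$ hides powers of $\log(mT)$.

For $N\le m$, let $\mathcal T_{\rm mat}(m,N)$ bound the cost of a matrix product with dimensions $m,m,N$ in any order. Thus $\mathcal T_{\rm mat}(m,m^\beta)=m^{\omega(\beta)+o(1)}$. Cutting into square blocks gives $\omega(\beta)\le2+\beta(\omega-2)$. Also, $\omega(0.31)=2$ and $\omega(1/2)<2.05$ [LU18].

**Problem Formulation.** The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, where $d\le m$ and $n\ge2$.

**Definition 2.1** (Network). The weights are $\theta=(W^1,\dots,W^L)$, where $W^1$ is $m\times d$ and the other matrices are $m\times m$. As in [ALSZZ23], the output vector $a\in\{\pm m^{-1/2}\}^m$ is fixed. Given an activation $\phi$ and a scale $\alpha\ge1$, set
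$$h_i^0=x_i,\qquad z_i^l=W^lh_i^{l-1},\qquad h_i^l=\phi(\sqrt m\,z_i^l)/\sqrt m,\qquad f_i(\theta)=\alpha\langle a,h_i^L\rangle .$$
The *gates* are $D_i^l=\operatorname{diag}\phi'(\sqrt m\,z_i^l)$. Backpropagation computes
$$g_i^L=a,\qquad \delta_i^l=D_i^lg_i^l,\qquad g_i^{l-1}=(W^l)^\top\delta_i^l,\qquad \nabla_{W^l}f_i=\alpha\,\delta_i^l(h_i^{l-1})^\top .$$

Each loss $\ell_i:\mathbb R\to\mathbb R_{\ge0}$ is convex and has a $1$-Lipschitz derivative. A step on a batch $\mathcal B_t$ of size $B$ is
$$\theta_{t+1}=\theta_t-\frac{\eta}{B}\sum_{i\in\mathcal B_t}\ell_i'(f_i(\theta_t))\,\nabla f_i(\theta_t),\qquad \eta=\frac{\eta_0}{\alpha^2}. \tag{1}$$
We call $\eta_0$ the learning rate. The choice $\alpha=\sqrt m$ is the scaling of [ALSZZ23], and $\alpha=1$ is the feature learning scaling. When the residuals and spectral norms are bounded, a step moves the weights by $O(\eta_0/\alpha)$.

**Flatness at initialization.** *Gaussian initialization* means independent $\mathcal N(0,1/m)$ entries. The following lemma holds for leaky ReLU, and for any nonzero activation with a bounded Lipschitz derivative. It is proved in Appendix A.

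**Lemma 2.2** (Flatness). *Let $n\le m^{O(1)}$. With probability $1-o(1)$ over Gaussian initialization, $\|W^l\|=O(1)$ and $\|h_i^l\|=\Theta(1)$ for all $i,l$. Moreover, all the vectors*
$$g_j^l\qquad\text{and}\qquad W^lD_i^{l-1}\cdots W^{l'+1}D_i^{l'}\,\delta_j^{l'}\quad(l'\le l)$$
*have entries of size $O(\log m/\sqrt m)$. For $l'=l$, the second vector is $\delta_j^l$.*

## 3 Word Table Data Structure

In this section $\alpha=\sqrt m$, $n\le m$, and $\phi(z)=\max\{z,\nu z\}$ with $0\le\nu<1$. We set $\phi'(0)=\nu$. Then $h_i^l=D_i^lz_i^l$.

Fix constants $C_0\ge2$ and $c_0>0$, and let
$$\epsilon=m^{-C_0},\qquad 1\le S\le m^{1/2-c_0},\qquad \rho=S/\sqrt m .$$

**Definition 3.1** (Dynamic backpropagation). Given the data and the initial weights, support up to $T$ of the following operations.

- **Query**(): return every prediction $f_i$ to within $\epsilon$.
- **Update**($c\in\mathbb R^n$): for all $l$ simultaneously, add $m^{-1/2}\sum_i c_i\,\delta_i^l(h_i^{l-1})^\top$ to $W^l$.

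The vectors $c$ may depend on earlier answers, subject to $\sum_t\|c(t)\|_1\le S$. In an update, $h$ and $\delta$ are computed using $h_i^l=D_i^lW^lh_i^{l-1}$ and the backward recursion. Each gate must be correct unless its exact pre-activation lies in $[-\epsilon,\epsilon]$, in which case either slope is allowed.

Step (1) is the case $c_i=-\eta_0\ell_i'/B$ for $i\in\mathcal B_t$. Some tolerance at the kink is needed by any finite-precision implementation.

The running time depends on how many neurons come near their threshold. Let $z_i^l(t)$ be the exact pre-activation at the weights of time $t$. Define, entrywise,
$$Z_i^l=\max_t|z_i^l(t)-z_i^l(0)| .$$
For a parameter $\tau\ge1/m$, put
$$k=1+\sum_{i,l,r}\frac{\tau^2+(Z_{i,r}^l)^2}{\tau^2+z_{i,r}^l(0)^2}. \tag{2}$$

Call $(i,l,r)$ *unstable* if $|z_{i,r}^l(0)|\le\max\{\tau,2Z_{i,r}^l\}$. Each unstable triple contributes at least $1/4$ to (2), so there are at most $4k$ of them. Every other pre-activation keeps its sign and has size greater than $\tau/2\ge\epsilon$. Its gate therefore never changes.

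**Theorem 3.2** (Word table data structure). *Suppose $\|W^l(0)\|=O(1)$. Given $\tau$, there is a data structure for Definition 3.1 with the following guarantees, which hold with probability at least $1-1/m$.*

- ***Init*** *takes time $\widetilde O(n^{O(1)}m^{\omega+o(1)})$.*
- *Every* ***Query*** *and* ***Update*** *takes time $\widetilde O(n^{O(1)}k^2)$.*
- *The current weights can be written out to within $\epsilon$ in time $n^{O(1)}m^{\omega+o(1)}$.*

We describe the data structure here and prove the theorem in Appendix C.

A *letter* is one of the matrices $W^l(0)$ or $W^l(0)^\top$ with $l\ge2$, or an initial gate $D_i^l(0)$. A *word* is a product of letters, possibly empty. A *seed* is a column of
$$U=[\,I_m,\ a,\ W^1(0)x_1,\dots,W^1(0)x_n\,].$$
Let $p$ be a sufficiently large constant and let $q=2L(p+1)$.

**Init.** Compute $U^\top MU$ for every word $M$ of length at most $2q$. Build the sketch trees of Appendix C.3.

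**State.** Let $A\subseteq[m]$ contain the indices of all neurons whose gate has ever differed from its initial value. The *dictionary* $\Phi$ has one column $Mv$ for each word $M$ of length at most $q$ and each seed $v$, where the seed $e_r$ is used only if $r\in A$. Vectors are stored as $\Phi y$, and weight changes as $\Phi C\Phi^\top$. Only $y$ and $C$ are written down. Their entries lie in $\mathbb R[\lambda]/(\lambda^{p+1})$.

**Query.** Run the forward pass in this representation. At each layer, evaluate the pre-activation at $\lambda=1$ and use its signs as the gates. The sketch tree finds the gates that differ from their initial values.

**Update.** Run the forward pass as above, followed by the backward pass. Add the update with $c$ replaced by $\lambda c$.

## 4 Running Time of Our Algorithms

### 4.1 ReLU Networks

Call a set of weights *spread* if its spectral norms are $O(1)$ and the following holds for all $i,l$ and all $u\ge m^{-1/3}$: only $O(um)$ entries of $z_i^l$ have size at most $u/\sqrt m$.

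**Lemma 4.1** (Sparsity of flips). *For suitable choices of $\tau$, the following bounds hold for every run allowed by Definition 3.1.*

1. *If the initial weights are spread, then $k=O(nS^{2/3}m^{2/3})$.*
2. *With probability at least $0.99$ over Gaussian initialization, $k=O(n^{3/2}S\sqrt m\log m)$, simultaneously for all runs.*

The proof, which gives $\tau$ explicitly, is in Appendix B. Substituting these bounds into Theorem 3.2 gives our first main result.

**Theorem 4.2** (Formal version of Theorem 1.1). *Dynamic backpropagation can be solved with preprocessing time $\widetilde O(n^{O(1)}m^{\omega+o(1)})$. With probability at least $0.98$, all operations are correct and each takes time*

- *$\widetilde O(n^{O(1)}S^2m)$ for Gaussian initial weights;*
- *$\widetilde O(n^{O(1)}S^{4/3}m^{4/3})$ for spread initial weights.*

**Remark 4.3** (Longer runs). The bound on total movement can be removed by rebuilding. Suppose $\|c(t)\|_1=O(1)$, and take $S=m^{11/28}$. Whenever the budget is exhausted, write out the weights and call Init again. Provided the weights are spread at each rebuild, the amortized time is
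$$\widetilde O\big(n^{O(1)}(m^{9/4+o(1)}/S+S^{4/3}m^{4/3})\big)=\widetilde O(n^{O(1)}m^{13/7+o(1)}).$$

### 4.2 Smooth Networks

Here we allow any model with the following structure:

- The parameters are $O(1)$ matrices, each of size at most $m\times m$.
- Backpropagation on one sample makes $O(1)$ products of these matrices or their transposes with vectors, and $O(m)$ other operations.
- It returns each matrix gradient as a sum of $O(1)$ outer products.

The batches are known in advance. A random order can simply be drawn ahead of time. Put
$$F_t(\theta)=B^{-1/2}(f_i(\theta))_{i\in\mathcal B_t},\qquad \Lambda_t(u)=\frac1B\sum_{i\in\mathcal B_t}\ell_i(\sqrt B\,u_i),$$
and let $J_t$ be the Jacobian of $F_t$. Step (1) becomes
$$\theta_{t+1}=\theta_t-\eta J_t(\theta_t)^\top\nabla\Lambda_t(F_t(\theta_t)).$$

For $0<\epsilon\le1/2$, an *$\epsilon$-run* is a sequence $\theta_0,\dots,\theta_T$ that starts at the given weights and satisfies each step up to an error of norm at most $\epsilon$. To *carry out SGD to accuracy $\epsilon$* is to output, for some $\epsilon$-run, the final weights and every $F_t(\theta_t)$ to within $\epsilon$.

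**Definition 4.4** (Regular point). A point $\theta$ is *$(R,\kappa)$-regular* if the following hold for every $t$:

1. $\eta\|J_t(\theta)\|^2\le1/2$.
2. $\Lambda_t(F_t(\theta))\le R^2/2$.
3. $\|J_t(\theta')-J_t(\theta)\|\le\kappa\|\theta'-\theta\|$ whenever $\|\theta'-\theta\|\le\sqrt{R/\kappa}$.

Up to a constant, condition 1 is the classical stability condition on the step size.

**Theorem 4.5** (Formal version of Theorem 1.2). *Suppose that all points of all $\epsilon$-runs are $(R,\kappa)$-regular, and let $\gamma=\eta\kappa R$. For any positive integer $K\le\min\{1/(20\gamma),\,m/B,\,T\}$, a deterministic algorithm carries out SGD to accuracy $\epsilon$ in time*
$$O\Big(\frac TK\;\mathcal T_{\rm mat}(m,KB)\,\log\Big(2+\frac{Rm(1+\eta)}{\epsilon}\Big)\Big).$$

**Algorithm.** Cut the run into windows of at most $K$ steps. In a window starting at $\theta_0$, begin with the guess $\bar\theta_t=\theta_0$ for all $t$. Repeat the following *sweep* logarithmically many times.

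1. Compute $F_t(\bar\theta_t)$ and $\bar J_t=J_t(\bar\theta_t)$ for all $t$ in one batch.
2. Set $\theta_0'=\theta_0$. For $t=0,\dots,K-1$, set
$$u_t=F_t(\bar\theta_t)+\bar J_t(\theta'_t-\bar\theta_t),\qquad \theta'_{t+1}=\theta'_t-\eta\bar J_t^\top\nabla\Lambda_t(u_t). \tag{3}$$
3. Replace $\bar\theta$ by $\theta'$.

Iterates are stored as lists of outer products. Only the last iterate of each window is written out. The analysis is in Appendix D.

For the network of Definition 2.1, define
$$\mu(\theta)=\sqrt m\,\max_{i,l}\|g_i^l\|_\infty\ \ge1 .$$

**Corollary 4.6.** *Let $\phi'$ be bounded and Lipschitz, and let $\eta_0$ be at most a sufficiently small constant. Suppose that on all $\epsilon$-runs the spectral norms are $O(1)$, the sample losses are at most $R^2/2$ with $R\ge1$, and $\mu(\theta)\le\mu$. Then Theorem 4.5 applies with*
$$\gamma=O(\eta_0\mu R^2/\alpha).$$
*Bounded spectral norms always give $\mu=O(\sqrt m)$. Under the event of Lemma 2.2, one has $\mu=O(S\log m)$ within distance $S/\sqrt m$ of the initialization, for $1\le S\le\sqrt m$.*

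Theorem 1.2 is the case $B=1$, $\mu R=m^{o(1)}$ and $\eta_0/\alpha\le m^{-\beta}$, with $K=m^{\beta-o(1)}$. Two further cases need no assumption on $\mu$.

- **Over-parameterized training.** Take $\alpha=\sqrt m$, Gaussian initialization and full batches. Suppose the $\epsilon$-runs stay within distance $S/\sqrt m$, and $n,T,S,R\le m^{0.1}$. Then the whole run is one window, and it costs $m^{2+o(1)}\log(1/\epsilon)$ *in total*.
- **Feature learning from arbitrary weights.** Take $\alpha=1$, the logistic loss, any data and any initial weights of spectral norm $O(1)$. Let $\eta=m^{-3/2}$ and $\epsilon\le\eta$. Each step moves the weights by $O(\eta)$, so all hypotheses hold automatically for $T=\Theta(1/\eta)$ steps. Each step costs $m^{5/4+o(1)}\log(1/\epsilon)$.

## 5 Lower Bound for Stochastic Gradient Descent

**Theorem 5.1** (Formal version of Theorem 1.3). *Let $m$ be even. Suppose an algorithm carries out $m/2$ steps of SGD to accuracy $m^{-7}$ in time $\mathcal T$, on all instances of Corollary 4.6 with softplus activation, $L=B=\alpha=\mu=1$, $R=O(1)$ and $\eta\le1/m$. Then two matrices $X,Y\in\{\pm1\}^{m/2\times m/2}$ can be multiplied in time $\mathcal T+O(m^2)$.*

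*Proof.* Take $d=m$, $W^1=\operatorname{diag}(I_{m/2},0)$, $a=m^{-1/2}\mathbf 1$ and $\eta=m^{-4}$. The $t$-th sample is
$$x_t=m^{-1/2}(X_{*,t},\,Y_{t,*}).$$
Its loss is $\frac12(f-y_t)^2$, with label $y_t=f_t(\theta_0)+1$. All labels can be computed in time $O(m^2)$. For softplus, $\phi'(\pm1)=\frac12\pm\sigma$ for a constant $\sigma>0$.

Near $\theta_0$, the gradient of each sample loss is bounded and $O(1)$-Lipschitz (Appendix D.3). Hence an $m^{-7}$-run stays within $O(m\eta)$ of $\theta_0$, and
$$\theta_{m/2}-\theta_0=\eta\sum_t\nabla f_t(\theta_0)+O(m^2\eta^2+m^{-6}).$$
Multiply the upper right block by $m/\eta$. Its $(r,j)$ entry becomes
$$\tfrac12\sum_tY_{tj}+\sigma\,(XY)_{rj}+O(1/m).$$
Subtracting the first term, dividing by $\sigma$ and rounding gives $XY$. ∎

## 6 Conclusion

Gradient descent on a deep network need not read all the weights in each iteration. For ReLU networks, tables of short matrix products reduce backpropagation to a computation on the flipped neurons. For smooth networks, many dependent steps can share a few passes over the weights. Three questions remain open.

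- Can the exponent of $n$ in Theorem 4.2 be made independent of the depth and the accuracy?
- Is the exponent in Theorem 1.2 optimal for $\beta<1$? Our lower bound matches it only at $\beta=1$, and our method gives no saving for updates of constant size.
- Is a similar saving possible for optimizers such as Adam, whose updates do not have low rank?

# Appendix

**Roadmap.** Appendix A proves Lemma 2.2. Appendix B proves Lemma 4.1. Appendix C proves Theorem 3.2. Appendix D proves Theorem 4.5 and Corollary 4.6.

## A Flatness after Initialization

Each estimate below fails with probability smaller than every inverse polynomial in $m$, so we may take union bounds over all indices.

**Forward pass.** The standard bound for Gaussian matrices gives $\|W^l\|\le3$. Given the lower layers, the entries of $\sqrt m\,h_i^l$ are independent copies of $\phi(\|h_i^{l-1}\|G)$, where $G\sim\mathcal N(0,1)$. The function $s\mapsto\mathbb E\,\phi(sG)^2$ is continuous and positive for $s>0$. By concentration and induction on $l$,
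$$\|h_i^l\|=\Theta(1),\qquad \|h_i^l\|_\infty=O(\log m/\sqrt m).$$

**Backward vectors.** The claim holds for $g_j^L=a$. Fix $j$ and $l\ge2$. Write $W=W^l$, $\delta=\delta_j^l$ and $h=h_j^{l-1}$. Let $P$ be the orthogonal projection onto $h$, and condition on all layers other than $l$.

The vector $\delta$ depends on $W$ only through $Wh$, so it is independent of $W(I-P)$. Given $WP$, the vector $(I-P)W^\top\delta$ is therefore centered Gaussian, with entries of variance at most $\|\delta\|^2/m$. Also,
$$\|PW^\top\delta\|_\infty\le\|W^\top\delta\|\cdot\|h\|_\infty/\|h\| .$$
These two estimates bound $g_j^{l-1}=W^\top\delta$. The gates are bounded, so all the vectors $\delta_j^l$ satisfy the same bound.

**Remaining vectors.** For $l'<l$, expand $\delta_j^{l'}$ up to layer $l$. The vector in the lemma then equals $WMW^\top\delta$, where $\|M\|=O(1)$ and $M$ depends only on the layers below $l$. If $w_r$ denotes row $r$ of $W$, its $r$-th entry is
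$$\langle w_r,Mw_r\rangle\,\delta_r+\langle w_r,v\rangle,\qquad v=M\sum_{r'\ne r}w_{r'}\delta_{r'} .$$
The first term is $O(|\delta_r|)$. The vector $v$ has norm $O(1)$ and is independent of $(I-P)w_r$. Hence $\langle(I-P)w_r,v\rangle=O(\log m/\sqrt m)$. Finally, $\|Pw_r\|=O(\log m/\sqrt m)$, because $P$ has rank one. ∎

## B Sparsity of Flips

While the spectral norms are bounded, an update moves each matrix by $O(\|c\|_1/\sqrt m)$. Since $\rho=o(1)$, induction gives $\|W^l(t)-W^l(0)\|=O(\rho)$ for all $t$.

Consider one update, and let $\Delta$ denote the change that it causes. The exact pre-activations satisfy
$$\Delta z_i^l=W^l(t+1)\,\widetilde D_i^{l-1}\Delta z_i^{l-1}+\Delta W^l\,h_i^{l-1}(t),$$
where the first term is absent for $l=1$. Here $\widetilde D_i^{l}$ is the diagonal matrix of difference quotients of $\phi$. Its entries lie in $[0,1]$, and it agrees with $D_i^l(0)$ outside the unstable triples.

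Unrolling shows that $\Delta z_i^l$ is a linear combination of the vectors
$$W^l\widetilde D_i^{l-1}\cdots W^{l'+1}\widetilde D_i^{l'}\;D_j^{l'}(W^{l'+1})^\top\cdots(W^L)^\top D_j^L\,a, \tag{4}$$
whose matrices belong to times $t$ and $t+1$. The coefficients have total absolute value $O(\|c(t)\|_1/\sqrt m)$.

We use the entrywise bound $Z_i^l\le\sum_t|\Delta z_i^l|$ and the quantity
$$\Psi=\sum_{i,l,r}\frac{\tau^2}{\tau^2+z_{i,r}^l(0)^2}.$$

**Part 1.** Each vector (4) has norm $O(1)$, so $\|Z_i^l\|=O(\rho)$. Take $\tau=\rho^{2/3}/\sqrt m$, and note that $\tau\sqrt m\ge m^{-1/3}$. Summing the spread condition over dyadic ranges gives $\Psi=O(nm^{3/2}\tau)$. Therefore
$$k\le1+\Psi+O(n\rho^2/\tau^2)=O(n\rho^{2/3}m)=O(nS^{2/3}m^{2/3}).$$

**Part 2.** Take $\tau=C_1\sqrt n\,\rho\log m/\sqrt m$, where $C_1$ is a large constant. Whenever $\|h_i^{l-1}\|=\Omega(1)$, the conditional density of $z_{i,r}^l(0)$ given the lower layers is $O(\sqrt m)$. By Markov's inequality, with probability at least $0.99$ we have both Lemma 2.2 and
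$$\Psi=O(nm^{3/2}\tau).$$
This event depends only on the initialization. The rest of the proof is deterministic.

Compare (4) with the same product at initialization, using
$$A_1\cdots A_sa-A_1^0\cdots A_s^0a=\sum_{b=1}^sA_1\cdots A_{b-1}(A_b-A_b^0)A_{b+1}^0\cdots A_s^0a .$$
If $A_b$ is a weight matrix, its term has norm $O(\rho)$. If $A_b$ is a gate, then $A_b-A_b^0$ is diagonal with at most $4k$ nonzero entries, and it acts on one of the vectors in Lemma 2.2. That term has norm $O(\sqrt{k/m}\,\log m)$.

The initial product itself has entries $O(\log m/\sqrt m)$, again by Lemma 2.2. Summing over the updates gives, entrywise,
$$Z_i^l\le O(\rho\log m/\sqrt m)\,\mathbf 1+Y_i^l,\qquad \|Y_i^l\|=O\big(\rho^2+\rho\sqrt{k/m}\,\log m\big).$$
The constants here do not depend on $C_1$. For large $C_1$ we thus have $Z_i^l\le\tau\mathbf 1+Y_i^l$, and (2) gives
$$k\le1+3\Psi+\frac2{\tau^2}\sum_{i,l}\|Y_i^l\|^2\le1+3\Psi+\frac{O(1)}{C_1^2}\,(S^2+k).$$
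Choose $C_1$ so that the last coefficient is at most $1/2$. Then
$$k\le2+6\Psi+S^2=O(n^{3/2}S\sqrt m\log m).\qquad∎$$

## C Word Table Data Structure

We first analyze the *ideal* algorithm, in which the changed gates are always found. Appendix C.3 implements that search.

### C.1 Truncation error

Fix the gates and the vectors $c(t)$ used by the ideal algorithm. Consider the exact run with these gates and with updates $\lambda c(t)$, where $\lambda\in\mathbb C$. Its weights and signals are polynomials in $\lambda$. The algorithm stores their reductions modulo $\lambda^{p+1}$. The run required by Definition 3.1 will be the one at $\lambda=1$.

Let $H=1+\max_l\|W^l(0)\|$, and suppose $|\lambda|\le H^{-2L}/\rho$. While all weight matrices have norm at most $H$, all signals have norm at most $H^L$. The total change in a weight matrix is then at most $|\lambda|\rho H^{2L}\le1$. By induction, these bounds hold throughout the run.

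By Cauchy's estimate, the coefficient of $\lambda^j$ in any weight or signal has norm at most $H^L(H^{2L}\rho)^j$. At $\lambda=1$, truncation therefore causes an error of at most $\zeta=O(\rho^{p+1})$. This bound does not depend on the number of updates.

It remains to check the gates. Let $\hat z$ be a truncated pre-activation at $\lambda=1$, and let $\tilde z$ be the untruncated one. The chosen gate $D$ satisfies $D\hat z=\phi(\hat z)$, so
$$\|D\tilde z-\phi(\tilde z)\|\le\|D(\tilde z-\hat z)\|+\|\phi(\hat z)-\phi(\tilde z)\|\le2\zeta .$$
By induction on the layers, $\hat z$ is within $O(\zeta)$ of the exact pre-activation at the current weights. The predictions have error $O(\sqrt m\,\zeta)$.

Since $\rho\le m^{-c_0}$, the choice $p=\lceil(C_0+1)/c_0\rceil$ makes all these errors at most $\epsilon$. In particular, a gate can be wrong only when its exact pre-activation lies in $[-\epsilon,\epsilon]$.

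### C.2 Representation and running time

**Claim.** In every signal, the coefficient of $\lambda^j$ uses only words of length at most $2L(j+1)$.

*Proof.* We use induction on time. A pass starts from a seed and applies the current weights and gates. Split each of these into its initial value and its change. There are three cases.

- An initial weight matrix or gate adds one letter.
- A change of gates produces a combination of the seeds $e_r$ with $r\in A$, which uses the empty word.
- A change of weights is $\lambda$ times a sum of outer products of earlier signals. Its contribution at order $j$ is a combination of coefficients of earlier signals of order at most $j-1$. These use words of length at most $2Lj$.

The first case occurs at most $2L$ times in a pass, which proves the claim. ∎

So the dictionary contains every column that we need. Since $|A|\le4k$, it has $s=n^{O(1)}k$ columns. The set of letters is closed under transposition. Hence every entry of $\Phi$ and of $\Phi^\top\Phi$ is an entry of a stored table. The operations of backpropagation are implemented as follows.

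- Applying a letter relabels the coefficients, in time $O(s)$.
- Reading one coordinate takes time $O(s)$. Applying a change of gates therefore takes time $O(ks)$.
- Inner products, and the map $y\mapsto C(\Phi^\top\Phi)y$ that applies a weight change, take time $O(s^2)$.
- Adding an outer product to $C$ takes time $O(s^2)$.

For the first layer, the right-hand dictionary is the data matrix, whose Gram matrix we precompute. When $A$ grows, we pad the coefficient arrays with zeros. Apart from the search, each operation therefore costs $n^{O(1)}k^2$.

There are $n^{O(1)}$ words, and each table needs $O(1)$ products of matrices with dimensions $O(m)$. Writing out $\Phi C\Phi^\top$ needs $n^{O(1)}$ such products, because $|A|\le m$. This gives the other two time bounds.

### C.3 Finding the changed gates

Fix $i$ and $l$, and write $z^0=z_i^l(0)$. At most $2k$ indices have $|z^0_r|\le\tau$, and we test these directly. To handle the others, define
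$$v=Q(\hat z-z^0),\qquad Q=\operatorname{diag}\big((\tau^2+(z_r^0)^2)^{-1/2}\big).$$
If $|z_r^0|>\tau$ and gate $r$ differs from its initial value, then $|\hat z_r-z_r^0|\ge|z_r^0|$, so $v_r^2\ge1/2$. On the other hand, $|\hat z_r-z_r^0|\le Z_{i,r}^l+\tau$ for every $r$. By (2), this gives $\|v\|^2\le2k$.

Build a balanced binary tree of intervals $I\subseteq[m]$. For each interval, draw a normalized Gaussian sketch $\Pi_I$ with $O(\log(mT))$ rows. During Init, store $\Pi_I(QMU)_{I,*}$ for every word $M$ of length at most $q$. Over all $i$ and $l$, this takes time $\widetilde O(n^{O(1)}m^2)$.

Both $\hat z$ and $z^0$ are represented in the dictionary, so $\Pi_Iv_I$ can be computed in time $\widetilde O(s)$. For a fixed $v$, its squared norm is within a factor $2$ of $\|v_I\|^2$, except with probability $(mT)^{-10}$.

Starting at the root, enter a node only if its estimate is at least $1/4$. Test each entered leaf directly. Every index with $v_r^2\ge1/2$ is reached. Each entered node has $\|v_I\|^2\ge1/8$, so at most $16k$ nodes are entered on each level. The search therefore costs $\widetilde O(ks)$.

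Finally, we account for adaptivity. Fix any randomness of the user. The vectors $v$ produced by the ideal algorithm do not depend on the sketches. By a union bound, all sketches are accurate on all these vectors with probability at least $1-1/m$. On that event, the real and ideal executions coincide. This completes the proof of Theorem 3.2. ∎

## D Analysis of the Sweeps

Fix one window. Let $\theta_0,\dots,\theta_K$ be exact SGD started at its first point. By induction over the windows, these points continue an $\epsilon$-run, so they are regular.

Write $J=J_t(\theta_t)$, $\Lambda=\Lambda_t(F_t(\theta_t))$ and $w=\nabla\Lambda_t(F_t(\theta_t))$. The function $\Lambda_t$ is nonnegative and has a $1$-Lipschitz gradient, so $\|w\|^2\le2\Lambda\le R^2$. Put
$$E=2R\sqrt{\eta K}.$$
Since $K\gamma\le1/20$, we have $E\le\sqrt{R/\kappa}$.

### D.1 Convergence

**Lemma D.1** (The first guess). *For all $t\le K$, we have $\|\theta_t-\theta_0\|\le E$.*

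*Proof.* Let $v_t=\theta_t-\theta_0$, and assume inductively that $\|v_t\|\le E$. Regularity at $\theta_t$ gives
$$F_t(\theta_0)=F_t(\theta_t)-Jv_t+\xi,\qquad \|\xi\|\le\tfrac12\kappa\|v_t\|^2 .$$
By convexity and regularity at $\theta_0$,
$$R^2/2\ge\Lambda_t(F_t(\theta_0))\ge\Lambda-\langle w,Jv_t\rangle-\tfrac12R\kappa\|v_t\|^2 .$$
Also, $\eta^2\|J^\top w\|^2\le\eta\Lambda$. Therefore
$$\|v_{t+1}\|^2=\|v_t\|^2-2\eta\langle w,Jv_t\rangle+\eta^2\|J^\top w\|^2\le(1+\gamma)\|v_t\|^2+\eta R^2 .$$
It follows that $\|v_{t+1}\|^2\le\exp(K\gamma)\,K\eta R^2\le E^2$. ∎

**Lemma D.2** (Contraction). *If $\max_t\|\bar\theta_t-\theta_t\|\le e\le E$, then the sweep (3) gives $\max_t\|\theta'_t-\theta_t\|\le e/5$.*

*Proof.* Let $v_t=\theta'_t-\theta_t$ and $y=\bar J_tv_t$. Regularity gives $\|\bar J_t-J\|\le\kappa e$. In particular,
$$\sqrt\eta\,\|\bar J_t\|\le2^{-1/2}+2\gamma\sqrt K\le1 .$$
It also gives $u_t=F_t(\theta_t)+y+\xi$, where
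$$\xi=F_t(\bar\theta_t)-F_t(\theta_t)-\bar J_t(\bar\theta_t-\theta_t),\qquad \|\xi\|\le\tfrac32\kappa e^2 .$$

Each $\ell_i'$ is nondecreasing and $1$-Lipschitz. Hence $\nabla\Lambda_t(u_t)-w=G(y+\xi)$ for a diagonal matrix $G$ with $0\preceq G\preceq I$. Subtracting the exact step from (3) gives
$$v_{t+1}=\big[v_t-\eta\bar J_t^\top G(y+\xi)\big]-\eta(\bar J_t-J)^\top w .$$
The last term has norm at most $\gamma e$. Since $\eta\|\bar J_t\|^2\le1$ and $G^2\preceq G$, the squared norm of the bracket is at most
$$\|v_t\|^2-2\eta\,y^\top G(y+\xi)+\eta(y+\xi)^\top G(y+\xi)=\|v_t\|^2+\eta\,\xi^\top G\xi-\eta\,y^\top Gy .$$
Therefore
$$\|v_{t+1}\|\le\sqrt{\|v_t\|^2+\tfrac94\eta\kappa^2e^4}+\gamma e .$$
Starting from $v_0=0$, induction gives $\|v_t\|\le\frac32\sqrt{\eta t}\,\kappa e^2+t\gamma e$. Finally, $\sqrt{\eta K}\,\kappa E=2K\gamma$, so $\|v_t\|\le4K\gamma e\le e/5$. ∎

After $O(\log(2+Rm(1+\eta)/\epsilon))$ sweeps, the error is at most $\epsilon\min\{1,\sqrt\eta\}$. Within distance $E$ of $\theta_t$, the Jacobian has norm at most $\eta^{-1/2}$. One more batched evaluation therefore gives every $F_t(\theta_t)$ to within $\epsilon$. Replacing $\theta_K$ by the computed endpoint extends the $\epsilon$-run through this window.

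### D.2 Cost of a sweep

Let $N=KB\le m$. For each weight matrix, a guess has the form
$$\bar W_t=W_0+\sum_{j:\ \operatorname{time}(j)<t}p_jq_j^\top ,$$
with $O(N)$ terms in total. Let $P$ and $Q$ be the matrices with columns $p_j$ and $q_j$.

Run backpropagation on all $N$ samples in lockstep. At a product with this weight matrix, collect the input vectors as the columns of $X$. The required outputs are the columns of
$$W_0X+P\big(\mathsf M\circ(Q^\top X)\big).$$
Here $\circ$ is the entrywise product, and the zero-one mask $\mathsf M$ keeps an entry when the update precedes the sample. This costs $O(\mathcal T_{\rm mat}(m,N))$. Transposed products are handled in the same way.

In (3), both $\theta'_t-\theta_0$ and $\bar\theta_t-\theta_0$ are linear combinations of known outer products. The recursion only needs their inner products with the new sample gradients. Since
$$\langle\delta h^\top,pq^\top\rangle=\langle\delta,p\rangle\langle h,q\rangle,$$
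all of these come from $O(1)$ matrix products of the same size. The coefficients of $\theta'$ are then computed in order, using $O(N^2)$ scalar operations.

Writing out the endpoint takes one more product per weight matrix. Summing over the sweeps and the $\lceil T/K\rceil$ windows proves Theorem 4.5. ∎

### D.3 Proof of Corollary 4.6

Bounded spectral norms give $\|h_i^l\|,\|g_i^l\|,\|\delta_i^l\|=O(1)$. Thus $\mu=O(\sqrt m)$ and $\|\nabla f_i\|=O(\alpha)$. This gives condition 1 of Definition 4.4 for small $\eta_0$. Condition 2 follows from the bound on the sample losses.

Now let $\|\theta'-\theta\|=e\le1$, and use primes for the signals at $\theta'$. Forward induction gives $\|z'-z\|,\|h'-h\|=O(e)$ in every layer. In the backward pass,
$$\delta'-\delta=D'(g'-g)+(D'-D)g .$$
Since $\phi'$ is Lipschitz,
$$\|(D'-D)g\|=O\big(\sqrt m\,\|z'-z\|\,\|g\|_\infty\big)=O(\mu(\theta)\,e).$$
This estimate uses flatness only at $\theta$. Backward induction now gives $\|g'-g\|,\|\delta'-\delta\|=O(\mu(\theta)e)$, and hence
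$$\|\nabla f_i(\theta')-\nabla f_i(\theta)\|=O(\alpha\mu(\theta)e).$$

Take $\kappa=C\alpha\mu R$ for a large constant $C$. Then $\sqrt{R/\kappa}\le1$, so condition 3 holds, and $\gamma=C\eta_0\mu R^2/\alpha$.

Finally, apply the bound on $g'-g$ at a Gaussian initialization, with $e\le S/\sqrt m$. Lemma 2.2 gives $\mu(\theta)=O(\log m)$, and so
$$\mu(\theta')\le\mu(\theta)+\sqrt m\,\max_{i,l}\|g'-g\|=O(S\log m).\qquad∎$$
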